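# How Much History Does Influence Need? A Classification of Lossless Influence Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based abstraction replaces everything outside an agent's local problem by a predictor that conditions on the local history. The abstraction is lossless, but the resulting model is small only if that history can be compressed. Such compressions have so far been found by hand, for special classes of problems. This paper determines when they exist. For every finite model with rational probabilities, the number of bits that a lossless statistic needs after $t$ stages is bounded, logarithmic, at least a power of $t$ but sublinear, or linear. All four regimes occur, and an algorithm decides which one applies. In the logarithmic regime the influence always has a closed form in finitely many integer counters. The proof rests on two results about finitely generated semigroups of rational matrices. Their growth is polynomial exactly when an explicit identity holds, and is otherwise at least $\exp(t^c)$. Their growth is exponential exactly when they contain a free subsemigroup on two generators, as conjectured by Cedó and Okniński.

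## 1. Introduction

An agent in a large multiagent system often interacts with the rest of that system through a few variables. Oliehoek, Witwicki, and Kaelbling (2021) showed that the remaining variables can be removed without loss of value. Their *influence-augmented local model* (IALM) keeps the local state and adds a part of the local history, from which the effects of the removed variables are predicted.

The price is a state space that can grow exponentially with the horizon. Sometimes this can be avoided. If the relevant variable switches on only once, for example, it is enough to store the switching time. Oliehoek et al. note that such compressions typically come from a human designer, and they single out the search for further problems with compact influences as an important direction (their Sections 4.1.2 and 4.1.3).

This paper characterizes those problems, taking compactness to mean growth with the horizon and assuming that the other agents use finite-state controllers. It contributes:

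1. a gap theorem: the smallest lossless local model has either polynomially many states or at least $\exp(t^c)$;
2. a normal form: every polynomial-size influence is described by a finite mode and finitely many integer counters;
3. a characterization of the influences whose memory is linear in the length of the history;
4. an algorithm that determines the regime of any given model.

No mixing, observability or genericity assumption is made. The results therefore cover compressions that arise from numerical relations between probabilities, which d-separation cannot detect.

Section 2 gives background. Section 3 defines the memory of an influence and states the main result. Section 4 introduces the two identities behind the classification, which Sections 5 and 6 analyze. Section 7 proves the main result, and Section 8 draws consequences for planning. Section 9 discusses related work, and Section 10 concludes.

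## 2. Background

### 2.1 Local Models

Consider a finite factored partially observable stochastic game with time-invariant rational probabilities. One agent is the protagonist. Its *local state* $x$ contains the factors on which its observations and rewards depend. The other agents use fixed finite-state controllers, again with rational probabilities. A *global state* $s$ specifies all factors and controller nodes. A dummy first stage reveals the initial local state.

A *letter* $z=(a,x')$ consists of an action of the protagonist and a next local state. Let $M_z[s,s']$ be the probability of moving from $s$ to $s'$ under $a$ if $s'$ has local part $x'$, and zero otherwise. For a *local history* $h=z_1\cdots z_t$ put
$$M_h=M_{z_1}\cdots M_{z_t},\qquad p(h)=b^0M_h\mathbf 1,$$
where $b^0$ is the initial distribution. We call $h$ *possible* if $p(h)>0$. In that case
$$\Pr(x'\mid h,a)=p(hz)/p(h).\tag{1}$$
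This is the transition law of the IALM that remembers the whole local history. The optimal value of the IALM equals the best-response value in the global model (Oliehoek et al., 2021, Theorem 1).

### 2.2 Matrix Semigroups

Matrices act on row vectors. Let $\mathcal S$ be a semigroup generated by finitely many rational $n\times n$ matrices. Its *growth* $\gamma(t)$ counts the nonzero products of at most $t$ generators, up to scalar multiples.

**Definition 1 (Loops).** A nonzero matrix $e$ is *stable* if $\operatorname{rank}e^2=\operatorname{rank}e$. The matrices with the same kernel and image as $e$ then form a group $\mathrm{GL}_e\cong\mathrm{GL}(\operatorname{im}e)$. For stable $e\in\mathcal S$, the *loops at $e$* are $\mathcal L_e=\mathcal S\cap\mathrm{GL}_e$. We let $\gamma_e(t)$ count, up to scalars, the loops at $e$ that are products of at most $t$ generators.

Zero and negative powers of a stable matrix are taken in its group. Two elements of $\mathrm{GL}_e$ are a *free pair* if distinct words in them are never proportional.

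A semigroup *satisfies* an identity $A=B$ between words if every substitution of its elements makes the two sides linearly dependent. This is a polynomial condition. If $A$ and $B$ are different words, it excludes free pairs, because a free semigroup on two generators contains free semigroups on any finite number of generators.

Fix an integer $q=q(n)\ge n$ divisible by the order of every root of unity of degree at most $n!$ over $\mathbb Q$. For any rational $n\times n$ matrix $u$, the matrix $u^q$ is zero or stable, and its nonzero eigenvalues generate a torsion-free group.

We use the following published results.

- **F1.** A subsemigroup of $\mathrm{GL}_d(\mathbb Q)$ with no free subsemigroup on two generators generates a virtually nilpotent group (Okniński & Salwa, 1995; Okniński, 1998).
- **F2.** A connected nilpotent linear algebraic group is the direct product of a torus and a unipotent group. A nonempty closed subsemigroup of a linear algebraic group is a subgroup (see Borel, 1991).
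- **F3.** A subgroup of a finitely generated nilpotent group is finitely generated, and its word length is polynomially bounded in the ambient word length (Osin, 2001). A finitely generated virtually nilpotent group has a finite subset $C$ and elements $u_1,\dots,u_m$ such that every element of word length $\ell$ equals $cu_1^{k_1}\cdots u_m^{k_m}$, with $c\in C$ and $|k_i|\le\operatorname{poly}(\ell)$. These are Mal'cev coordinates on a subgroup of finite index (see Macdonald et al., 2022).
- **F4.** Given a rational vector $b$ and finitely many rational matrices $M_z$, one can compute the smallest finite union of subspaces containing all vectors $bM_h$. It is called the *linear hull* (Bell & Smertnig, 2023).
- **F5.** A nonzero complex linear recurrence of order at most $d$, in which no quotient of distinct characteristic roots is a root of unity, has at most $Z(d)$ zeros, for some function $Z$ (Schmidt, 1999).

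### 2.3 Exponential Polynomials

An *exponential polynomial* on $\mathbb Z^m$ is a finite sum
$$f(k)=\sum_\lambda f_\lambda(k)\lambda^k,\qquad \lambda^k=\lambda_1^{k_1}\cdots\lambda_m^{k_m},$$
with $f_\lambda\in\overline{\mathbb Q}[k]$. Its *bases* are the $\lambda$ with $f_\lambda\ne0$. This representation is determined by the values on $\mathbb N^m$.

We write $R$ for the ring of those with bases in $\Lambda_1\times\dots\times\Lambda_m$, where each $\Lambda_i\subset\overline{\mathbb Q}^\times$ is a finitely generated torsion-free group. It is a Laurent polynomial ring over $\overline{\mathbb Q}[k]$, and hence a unique factorization domain. Its units are the *geometric* functions $a\lambda^k$ with $a\ne 0$. Let $\tau_i$ be the shift $k_i\mapsto k_i+1$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $\rho\in\operatorname{Frac}R$ and $d\ge1$.*

*(a) If $\rho\neq 0$ and $\prod_{j=0}^d(\tau_i^j\rho)^{(-1)^j\binom dj}=1$ for every $i$, then $\rho$ is geometric.*

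*(b) If $(\tau_i-1)^d\rho$ is a polynomial for every $i$, then $\rho$ is a polynomial.*

**Lemma 2.** *Let $m=1$ and $0\ne\rho\in\operatorname{Frac}R$. If $\rho$ is not a polynomial, there is $c>0$ such that, for all large $J$, some set $\mathcal J\subseteq[J,2J]$ of at least $J^c$ integers has pairwise distinct subset sums $\sum_{j\in I}\rho(j)$, $I\subseteq\mathcal J$. If $\rho$ is not geometric, the same holds for subset products.*

## 3. The Memory of an Influence

### 3.1 Lossless Statistics

**Definition 2 (Lossless statistic).** A function $\sigma$ on possible histories is a *lossless statistic* if $\sigma(hz)$ is determined by $\sigma(h)$ and $z$, and $\Pr(x'\mid h,a)$ is determined by $\sigma(h)$, $a$ and $x'$.

The state of an IALM, together with the stage number, is such a statistic, however its history component has been compressed. Conversely, a lossless statistic gives a local model with states $\langle x,\sigma\rangle$ and transition law (1).

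**Definition 3 (Influence growth).** Possible histories $h,h'$ are *equivalent* if
$$p(hw)/p(h)=p(h'w)/p(h')\quad\text{for all words }w.$$
Let $N(t)$ be the number of classes that contain a history of length at most $t$.

**Observation.** The class of a history is a lossless statistic. By induction on $|w|$, histories on which any lossless statistic agrees are equivalent. Hence $\log_2N(t)$ is the least memory, in bits, that suffices for $t$ stages.

Fixing a horizon $H$ and supplying the stage number for free changes little. If there are $n_0$ global states, the usual dimension argument separates inequivalent histories by a word of length less than $n_0$. So at some stage even such a statistic takes at least $N(H-n_0)/(H+1)$ values.

### 3.2 The Classification

**Theorem 1.** *Every model of Section 2.1 lies in exactly one of the following regimes, and there is an algorithm that determines which.*

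| Regime | Number of classes | Memory in bits |
|---|---|---|
| I | $N(t)=O(1)$ | $O(1)$ |
| II | $t+1\le N(t)\le\operatorname{poly}(t)$ | $\Theta(\log t)$ |
| III | $\exp(t^c)\le N(t)\le\exp(o(t))$ for some $c>0$ and all large $t$ | $t^{\Omega(1)}$ and $o(t)$ |
| IV | $N(t)=\exp(\Theta(t))$ | $\Theta(t)$ |

*In regime II the classes can be labeled by a mode from a finite set and a fixed number of integer counters, polynomially bounded in $t$. In each mode, every transition probability is a fixed ratio of exponential polynomials in the counters.*

### 3.3 The Regimes by Example

A local state that is itself Markov gives regime I.

**Example (II).** A machine has one of two equally likely hidden types. At each stage it raises an alarm independently, with probability $1/2$ or $1/4$ according to its type. The numbers of stages with and without an alarm form a lossless statistic, and the posterior takes infinitely many values.

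**Example (III).** Now let the gaps between alarms be independent given the type. A gap has length $j\ge1$ with probability $2^{-j}$ for the first type and $j2^{-j-1}$ for the second. The second law is generated by two hidden phases. After gaps $j_1,\dots,j_m$, the posterior odds are $\prod_i(j_i/2)$, and different odds predict the next alarm differently.

Different sets of odd primes below $\sqrt t$ give different odds, so $N(t)\ge\exp(\Omega(\sqrt t/\log t))$. The multiset of gaps and the time since the last alarm are sufficient, so counting partitions gives $N(t)\le\exp(O(\sqrt t))$. The memory is $t^{1/2+o(1)}$ bits.

**Example (IV).** A robot commands a remote door to close ($a=0$) or open ($a=1$). A command takes effect with probability $1/2$, and only a third action reveals the state of the door. The probability $\theta$ that it is open evolves as $\theta\mapsto(\theta+a)/2$. All $2^t$ command sequences are inequivalent.

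## 4. Two Identities

This section states the algebraic theorem behind Theorem 1 and develops the tools shared by its two parts.

### 4.1 Definition of the Identities

Given words $w_0,\dots,w_d$, set
$$e_0=w_0,\qquad e_{i+1}=e_i\,e_i\,(w_0e_i)(w_1e_i)\cdots(w_de_i).$$
Their *anchor* is $e_n$.

**Lemma 3.** *For any $n\times n$ matrices $w_0,\dots,w_d$, the anchor $e$ is zero, or it is stable and every $ew_je$ lies in $\mathrm{GL}_e$.*

*Proof.* Call $f$ good if $f$ and all $w_jf$ are injective on $\operatorname{im}f$. This depends only on the kernel and image of $f$. If $e_i$ is good, then $e_{i+1}$ has the same kernel and image, and so is good. If $e_i$ is not good, then $e_{i+1}$ has smaller rank. Thus $e_n$ is good or zero. ∎

**Definition 4 (Order identity $\mathsf M_n$).** For variables $\mathsf x,\mathsf y$ with anchor $\mathsf e$, set
$$A_0=(\mathsf{exe})^q,\quad B_0=(\mathsf{eye})^q,\quad A_{i+1}=A_iB_i,\quad B_{i+1}=B_iA_i.$$
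The identity $\mathsf M_n$ is $A_n=B_n$.

**Definition 5 (Duration identity $\mathsf P_n$).** Let $D=n^2$. For variables $\mathsf x,\mathsf u,\mathsf y$, let $w_j=\mathsf x\mathsf u^{q(j+1)}\mathsf y$, and let $\mathsf e$ be the anchor of $w_0,\dots,w_{D+1}$. Set
$$g_j=(\mathsf ew_j\mathsf e)(\mathsf ew_0\mathsf e)^{q-1},\qquad A_0(j)=g_j,\qquad B_0(j)=g_{j+1},$$
$$A_{i+1}(j)=A_i(j)B_i(j+1),\qquad B_{i+1}(j)=B_i(j)A_i(j+1).$$
The identity $\mathsf P_n$ is $A_D(0)=B_D(0)$.

In both identities the sides are different words, as their initial factors show. The first recursion is due to Mal'cev (1953). The second is a noncommutative form of Prouhet's construction of multisets with equal power sums. Informally, $\mathsf P_n$ says that only finitely many moments of the waiting times between recurring events matter.

**Theorem 2.** *Let $\mathcal S$ be a finitely generated semigroup of rational $n\times n$ matrices.*

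*(a) If $\mathcal S$ satisfies $\mathsf M_n$, then $\gamma(t)\le\exp(o(t))$. Otherwise some $\mathcal L_e$ contains a free pair, so $\gamma_e$ is exponential.*

*(b) If $\mathcal S$ satisfies $\mathsf P_n$, then $\gamma(t)\le\operatorname{poly}(t)$. Otherwise there are a stable $e\in\mathcal S$ and $c>0$ with $\gamma_e(t)\ge\exp(t^c)$ for all large $t$.*

### 4.2 Coordinates for Loops

We identify an element of $\mathrm{GL}_e$ with its restriction to $\operatorname{im}e$.

**Lemma 4.** *Let $\mathcal L\subseteq\mathrm{GL}_e$ be a semigroup of rational matrices without a free pair. Let $G$ be the Zariski closure over $\overline{\mathbb Q}$ of the group it generates, and let $G^\circ$ be the identity component.*

*(a) In a suitable basis $G^\circ$ is upper triangular, and*
$$\chi_a(g)=g_{aa}/g_{11},\qquad U(g)=(g_{ab}/g_{aa})_{a,b}$$
*are homomorphisms on $G^\circ$. Together they determine $g$ up to a scalar.*

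*(b) Suppose $\Phi$ has entries in $R$, and each of its values on $\mathbb N^m$ (or on $\mathbb Z^m$) is singular or lies in $G$. Then the invertible values lie in one coset of $G^\circ$. In particular, $g^q\in G^\circ$ for $g\in\mathcal L$.*

*Proof.* (a) The conjugation action on matrices is faithful modulo scalars. Applying F1 to it shows that the generated group is virtually nilpotent modulo scalars, and hence virtually nilpotent. So $G^\circ$ is nilpotent. Using F2, decompose the space into weight spaces of the torus and triangularize the unipotent factor on each. Every diagonal block is then a scalar times a unitriangular matrix, which gives the claims.

(b) The cosets are finitely many disjoint closed subsets of $G$. Suppose $\Phi$ takes values both in a coset $C$ and in $G\setminus C$. Choose polynomials $F_1$ vanishing on $C$ and $F_2$ vanishing on $G\setminus C$, each nonzero at some value of $\Phi$. Then $F_1(\Phi)F_2(\Phi)\det\Phi=0$ with three nonzero factors, which is impossible in the domain $R$. For the last claim take $\Phi(j)=g^{qj}$. ∎

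### 4.3 Factorization into Loops

The next lemma reduces products of constant rank to finitely many loop groups. It adapts the structure theory of Okniński (1998), using the exterior-power argument of Hrushovski et al. (2018).

**Lemma 5.** *Fix $r\ge1$. There are finitely many stable $e\in\mathcal S$ of rank $r$, each with finitely many connectors $P\in\{e\}\cup e\mathcal S$ and $Q\in\{e\}\cup\mathcal Se$, with the following property. Every rank-$r$ product of rank-$r$ elements of $\mathcal S$ splits into at most $2\binom nr+1$ segments. Each segment $B_1\cdots B_m$ with $m\ge2$ equals*
$$B_1Q_1\,\big(K_1^{-1}L_1K_2^{-1}\cdots L_{m-1}K_m^{-1}\big)\,P_mB_m,\tag{2}$$
*where the $P_i,Q_i$ are connectors of a single $e$, and $K_i=P_iB_iQ_i$ and $L_i=P_iB_iB_{i+1}Q_{i+1}$ are loops at $e$.*

*Proof.* For $B$ of rank $r$, write $\bigwedge^rB=\alpha(B)\beta(B)$ as a column times a row, both of dimension $\nu=\binom nr$. On the rank-$r$ elements of $\mathcal S$, draw an edge $B\to B'$ when $\beta(B)\alpha(B')\ne0$. A product of such elements has rank $r$ exactly when it follows a path.

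Suppose a list of edges $B_l\to B'_l$ has $B_l\not\to B'_{l'}$ whenever $l'<l$. The matrix $(\beta(B_l)\alpha(B'_{l'}))$ is then triangular with nonzero diagonal, so the list has at most $\nu$ entries. We apply this twice.

- Taking one edge inside each of several strongly connected components, in topological order, shows that at most $\nu$ components contain an edge.
- Taking every second edge at which a path changes component shows that a path changes component at most $2\nu$ times.

Cut the product at these changes. In each component with an edge, let $e$ be the product along a cycle. It is stable and belongs to that component. For every $B$ in the component, paths from and to $e$ give rank-$r$ elements $P,Q$ of the stated form with $P\to B\to Q$. Finitely many $P$ suffice: choose some whose vectors $\beta(P)$ span all such vectors. The same applies to $Q$.

The matrices $K_i$ and $L_i$ have rank $r$ and begin and end with $e$, so they are loops at $e$. Finally,
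$$B_i=B_iQ_iK_i^{-1}P_iB_i.$$
Indeed, both sides map into $\operatorname{im}B_i$, they agree after right multiplication by $Q_i$, and $Q_i$ is injective on $\operatorname{im}B_i$. Multiplying these equations gives (2). ∎

We apply the lemma to words in the generators as follows. From a word of rank $r$, repeatedly remove the shortest nonempty prefix of rank $r$. Call these prefixes *blocks*. A block consists of an empty word or a word of rank greater than $r$, followed by one generator. The remainder is also empty or of rank greater than $r$. This permits downward induction on rank.

## 5. Sublinear Memory

The loops in (2) come from an infinite set, so the polynomial growth of finitely generated nilpotent groups does not apply directly. We use a counting lemma instead.

Give the letters of a possibly infinite alphabet positive integer weights. The *$d$-profile* of a word records its total weight and how often each word of length at most $d$ occurs in it as a subsequence.

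**Lemma 6.** *Suppose the number of letters of weight $\ell$ is finite and at most $\exp(o(\ell))$. For each fixed $d$, words of weight at most $t$ have $\exp(o(t))$ different $d$-profiles.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Fix $0<\theta<1$. By induction, the sum $\Psi$ of $\theta^{\text{weight}}$ over all $(d-1)$-profiles is finite. Choose $L$ so that the sum of $\theta^{\text{weight}}$ over letters of weight greater than $L$ is at most $1/(2\Psi)$. Call these letters heavy, and the finitely many others light.

Describe a word by its sequence of heavy letters and the $(d-1)$-profiles of the light stretches before, between and after them. The sum of $\theta^{\text{weight}}$ over all descriptions is at most
$$\sum_{m\ge0}\Psi^{m+1}(2\Psi)^{-m}=2\Psi.$$
So at most $2\Psi\theta^{-t}$ descriptions have weight at most $t$.

A subsequence of length at most $d$ containing a heavy letter uses at most $d-1$ light letters. Its count is therefore determined by the description. There remain finitely many all-light subsequences, each with count at most $t^d$. Hence there are at most $\theta^{-t}\operatorname{poly}(t)$ profiles. Since $\theta<1$ was arbitrary, the claim follows. ∎

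**Proof of Theorem 2(a).** Suppose no $\mathcal L_e$ has a free pair, and substitute elements of $\mathcal S$ into $\mathsf M_n$. If the anchor is zero, both sides vanish. Otherwise Lemmas 3 and 4 put $A_0$ and $B_0$ in $G^\circ$. For $i\ge1$ we have $\chi_a(A_i)=\chi_a(B_i)$. The strictly upper triangular matrices $\delta_i=U(B_i)-U(A_i)$ satisfy
$$\delta_{i+1}=\delta_i\,(U(A_i)-I)-(U(A_i)-I)\,\delta_i,$$
so $\delta_n=0$. Thus $\mathsf M_n$ holds. This proves the second assertion.

Now suppose $\mathsf M_n$ holds, so that there are no free pairs. We show by downward induction on $r$ that words of rank at least $r$ and length at most $t$ give $\exp(o(t))$ matrices up to scalars. For $r=n+1$ there are no such words. In the induction step, the bound holds for blocks and remainders. By Lemma 5, it suffices to bound the number of parenthesized products in (2).

Give $K_i^{-1}$ the weight $|B_i|$ and $L_i$ the weight $|B_i|+|B_{i+1}|$, where $|B_i|$ is the length of the block. The total weight is at most $3t$, and up to scalars there are $\exp(o(\ell))$ factors of weight $\ell$.

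Fix coset representatives for $G^\circ$ in $G$. Inserting the representative of each prefix and its inverse rewrites the product as a product of elements of $G^\circ$, followed by one representative. The weights are unchanged, and the number of possible factors grows by at most the index.

For a product in $G^\circ$, each $\chi_a$ is determined by the multiplicities of the factors. Expanding $\prod_i\big(I+(U(g_i)-I)\big)$ shows that $U$ is determined by the $n$-profile. Lemma 6 completes the induction. ∎

## 6. Logarithmic Memory

We first show that a violation of $\mathsf P_n$ forces large growth. We then construct the counters when $\mathsf P_n$ holds.

### 6.1 Violations of the Duration Identity

**Lemma 7.** *If $\mathcal S$ violates $\mathsf P_n$, then $\gamma_e(t)\ge\exp(t^c)$ for some stable $e\in\mathcal S$, some $c>0$ and all large $t$.*

*Proof.* Fix a violating substitution. Its anchor $e$ is nonzero, and so is stable. If $\mathcal L_e$ has a free pair we are done, so assume that Lemma 4 applies to $\mathcal L_e$.

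Keeping $e$ fixed, define $g_j$ for all $j\ge0$ as in Definition 5. It is a product of $O(j+1)$ generators. On $\operatorname{im}e$, its entries lie in a one-variable ring $R$ and have polynomial coefficients of degree less than $n$. By Lemma 3 its determinant is nonzero for $j\le D+1$, and hence, by F5, for all large $j$. By Lemma 4(b), $g_0$ and then all invertible $g_j$ lie in $G^\circ$. So $\chi_a(g_j)$ and $U_{ab}(g_j)$ are given by elements of $\operatorname{Frac}R$.

*Case 1: some $\chi_a(g_j)$ is not geometric.* Take $\mathcal J$ from Lemma 2. The products $\prod_{j\in I}g_j$ for $I\subseteq\mathcal J$, taken in increasing order, have different values of $\chi_a$. They have length $O(J^2)$, and there are at least $2^{J^c}$ of them. This gives the bound, with a smaller $c$.

*Case 2: some $U_{ab}(g_j)$ is not a polynomial.* Choose one with $b-a$ minimal, and take $\mathcal J$ from Lemma 2. Then
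$$U_{ab}\Big(\prod_{j\in I}g_j\Big)=\sum_{j\in I}U_{ab}(g_j)+\varepsilon(I).$$
The term $\varepsilon(I)$ is a sum of $J^{O(1)}$ products of fewer than $n$ entries closer to the diagonal. Those entries are values of fixed polynomials at integers of size $O(J)$. So $\varepsilon(I)$ lies in a fixed number field, has a fixed denominator, and has conjugates of size $J^{O(1)}$. It therefore takes only $J^{O(1)}$ values. We obtain at least $2^{J^c}/J^{O(1)}$ non-proportional products of length $O(J^2)$, which again suffices.

*Case 3: all $\chi_a(g_j)$ are geometric and all $U_{ab}(g_j)$ are polynomials.* We show that the identity holds, a contradiction.

Since $A_1(j)=g_jg_{j+2}$ and $B_1(j)=g_{j+1}^2$, each $\chi_a$ agrees on $A_i$ and $B_i$ for $i\ge1$.

The equation $(g_j)_{ab}=U_{ab}(g_j)(g_j)_{aa}$ in $R$ shows that each $U_{ab}(g_j)$ has degree less than $n$. For $a<b$, give the matrix monomial $j^dE_{ab}$ the level $n(b-a)-d$. Let $\mathcal A_s$ be spanned by the monomials of level at least $s$. Then
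$$\mathcal A_s\mathcal A_{s'}\subseteq\mathcal A_{s+s'},\qquad(\tau-1)\mathcal A_s\subseteq\mathcal A_{s+1},\qquad\mathcal A_{D+1}=0.$$
The polynomial matrices $U(A_i(j))$ and $U(B_i(j))$ lie in $I+\mathcal A_1$. Their difference $\delta_i=U(B_i)-U(A_i)$ satisfies
$$\delta_{i+1}(j)=\delta_i(j)\,U(A_i(j+1))-U(A_i(j))\,\delta_i(j+1).$$
By induction $\delta_i\in\mathcal A_{i+1}$. Hence $\delta_D=0$, and $A_D(0)$ and $B_D(0)$ are proportional. ∎

### 6.2 Construction of the Counters

Assume that $\mathcal S$ satisfies $\mathsf P_n$. Let $\widehat{\mathcal S}$ be the set of rational matrices in the Zariski closure of $\mathcal S$. It is a semigroup, and it satisfies $\mathsf P_n$ because that is a polynomial condition. By F2 it contains all integer powers of its stable elements. So, for stable $e\in\mathcal S$, the set $\widehat{\mathcal L}_e=\widehat{\mathcal S}\cap\mathrm{GL}_e$ is a group. It has no free pair and is virtually nilpotent.

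**Definition 6 (Counter form).** A *pattern* is a function
$$\Phi(k)=c_0u_1^{k_1}c_1\cdots u_m^{k_m}c_m,\qquad k\in\mathbb Z^m,$$
with $c_i\in\widehat{\mathcal S}\cup\{I\}$ and stable $u_i\in\widehat{\mathcal S}$. A set of words has a *counter form* if there are finitely many patterns such that the matrix of each word $w$ in the set, if nonzero, is proportional to a value $\Phi(k)$ with $\|k\|\le\operatorname{poly}(|w|)$.

Counter forms are preserved by finite unions and by concatenating two sets of words.

**Lemma 8.** *Let $e\in\mathcal S$ be stable, and let $\Phi$ be a pattern that begins and ends with $e$. Modulo scalars, the values $\Phi(k)$ in $\mathrm{GL}_e$ lie in a finitely generated subgroup of $\widehat{\mathcal L}_e$, and have word length at most $\operatorname{poly}(\|k\|)$ there.*

*Proof.* Treat the residue classes of $k$ modulo $q$ separately. We may then assume that the powers have the form $u_i^{qk_i}$, so that $\Phi$ has entries in a ring $R$. Apply Lemma 4 to $\widehat{\mathcal L}_e$. If $\Phi$ has a value in $\mathrm{GL}_e$, multiply it on the right by the inverse of that value. All its values in $\mathrm{GL}_e$ now lie in $G^\circ$.

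Fix a coordinate $i$ and a point $k$. In $\mathsf P_n$ substitute
$$\mathsf x=c_0u_1^{qk_1}\cdots c_{i-1}u_i^{q(k_i-1)},\qquad\mathsf u=u_i,\qquad\mathsf y=c_i\cdots u_m^{qk_m}c_m.$$
Then $w_j=(\tau_i^j\Phi)(k)$. Outside the zero set of a nonzero element of $R$, all of $w_0,\dots,w_{D+1}$ lie in $G^\circ$. The two sides of the identity then have the same $\chi_a$ and $U$. The resulting equations hold in $\operatorname{Frac}R$.

Both sides are words in $w_0,\dots,w_{D+1}$. By the recursion, the multiplicities of $w_j$ on the two sides differ by $(-1)^j\binom{D+1}j$, up to a common sign. So Lemma 1(a) shows that each $\chi_a(\Phi)$ is geometric.

Comparing the $(a,b)$ entries of $U$ expresses $(\tau_i-1)^{D+1}U_{ab}(\Phi)$ as a polynomial in shifts of entries closer to the diagonal. By induction on $b-a$ and Lemma 1(b), each $U_{ab}(\Phi)$ is a polynomial in $k$.

The values of $\chi=(\chi_a)_a$ therefore lie in a finitely generated abelian group, with word length $O(1+\|k\|)$. For a suitable number field $K$ and integer $d$, the values of $U$ lie in the group of unitriangular matrices with $(a,b)$ entry in $d^{-(b-a)}\mathcal O_K$. This group is finitely generated and nilpotent. Elimination with elementary matrices writes $U(\Phi(k))$ as a word of length $\operatorname{poly}(\|k\|)$ in it.

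Modulo scalars, $(\chi,U)$ embeds the group generated by the values of $\Phi$ into the product of these two groups. The first part of F3 finishes the proof. ∎

**Proof of Theorem 2(b).** Lemma 7 gives the second assertion. For the first, we show by downward induction on $r$ that the words of rank at least $r$ have a counter form. The case $r=n+1$ is empty.

By the induction hypothesis, blocks and remainders have counter forms. So, up to scalars, the loops $K_i,L_i$ in (2) are values of finitely many patterns beginning and ending with $e$, at arguments of size $\operatorname{poly}(t)$. By Lemma 8 they lie in one finitely generated subgroup of $\widehat{\mathcal L}_e$ modulo scalars, with word length $\operatorname{poly}(t)$. The parenthesized product in (2) has fewer than $2t$ factors, so it too has polynomial word length.

This subgroup is virtually nilpotent. By the second part of F3, the parenthesized product is proportional to a value of one of finitely many patterns, at an argument of size $\operatorname{poly}(t)$. There are finitely many $e$ and connectors, and boundedly many segments, so the induction is complete.

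Thus all words have a counter form, and counting its arguments gives $\gamma(t)\le\operatorname{poly}(t)$. ∎

## 7. Proof of Theorem 1

The semigroup generated by the $M_z$ can grow faster than $N$, since it also acts on vectors that no history produces. We remove this discrepancy with the linear hull.

First pass to the quotient by the invariant subspace $\{b:bM_w\mathbf 1=0\text{ for all }w\}$, which is computable by linear algebra. Let $b_h$ be the image of $b^0M_h$, and let $\Omega=\{b_h\}$. A history is possible exactly when $b_h\ne0$. Two possible histories are equivalent exactly when their vectors are proportional.

Use F4 to compute the linear hull $V_1\cup\dots\cup V_l$ of $\Omega$, written without redundant subspaces. By minimality,
$$\Omega\cap V_i\text{ is not covered by finitely many proper subspaces of }V_i.\tag{3}$$
Since $\Omega M_z\subseteq\Omega$, it follows that $M_z$ maps each $V_i$ into some $V_{i'}$. Choose one such $i'$ for each pair $(i,z)$. On $V_1\oplus\dots\oplus V_l$, define a generator that acts as $M_z:V_i\to V_{i'}$ and vanishes on the other summands. Let $\mathcal S$ be the semigroup of these generators, and let $n$ be the dimension of the direct sum.

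**Lemma 9.** *We have $N(t)\le\gamma(t)+1$. For every stable $e\in\mathcal S$, there is $C$ with $\gamma_e(t)\le N(t+C)^C$.*

*Proof.* Place the initial vector in a summand containing it. A nonempty history $h$ selects a product of $|h|$ generators that sends this vector to $b_h$. This proves the first inequality.

Let $e$ have rank $r$. It maps one summand $V_i$ onto $\operatorname{im}e$ and vanishes on the others. By (3), $(\Omega\cap V_i)e$ is not covered by finitely many proper subspaces of $\operatorname{im}e$. So we can choose $r+1$ of its vectors, any $r$ of which are independent. An automorphism of $\operatorname{im}e$ is determined up to a scalar by the lines to which it sends these vectors. A loop of length at most $t$ sends each of them to some $b_h\ne0$ with $|h|\le t+O(1)$. ∎

**The regimes.** If $\mathcal S$ violates $\mathsf M_n$, Theorem 2(a) and Lemma 9 give regime IV. If it satisfies $\mathsf M_n$ but violates $\mathsf P_n$, the two parts of Theorem 2 and Lemma 9 give regime III.

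If it satisfies both, $N$ is polynomially bounded. An equality $N(t+1)=N(t)$ implies that $N$ is constant from then on. Hence $N$ is bounded or $N(t)\ge t+1$ for all $t$, which gives regime I or II.

**The counters.** In regime II, Section 6.2 represents each $b_h$, up to a scalar, as a fixed linear function of a pattern value $\Phi(k)$ with $\|k\|\le\operatorname{poly}(|h|)$. Label each class by such a pair $(\Phi,k)$ with $\|k\|$ minimal. The pattern is the mode. The probability $b_hM_z\mathbf 1/b_h\mathbf 1$ is then a ratio of exponential polynomials in $k$.

**The algorithm.** Regime I holds exactly when every $V_i$ is a line. It remains to test the two identities. Each is an explicit list of polynomial equations, of degree at most some computable $d$, in the entries of at most three elements of $\mathcal S$.

Let $\phi(B)$ list the monomials of degree at most $d$ in the entries of $B$. Multiplying $B$ by a generator acts linearly on $\phi(B)$. Hence the span of the vectors $\phi(B)$, $B\in\mathcal S$, is attained by products of at most $\binom{n^2+d}d$ generators. The equations are linear in $\phi$ of each argument, so it suffices to check them on these finitely many products. ∎

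## 8. Tractable Influence Representations

**Corollary 1.** *Fix a model with rational rewards in which the protagonist observes its local state. An exact best response for horizon $H$ can be computed in time $\operatorname{poly}(H)$ in regimes I and II, and in time $\exp(o(H))$ in regime III.*

*Proof.* Enumerate the classes breadth first, comparing the vectors $b_h$ for proportionality. Then run dynamic programming over stages, classes and local states. Each vector has $O(H)$ bits. So does each value, since it is a sum of rewards weighted by products of at most $H$ model probabilities, divided by $p(h)$. The time is polynomial in $H$ and $N(H)$. ∎

The compact statistics for event-driven interactions (Becker et al., 2004) and for planetary exploration (Witwicki & Durfee, 2010; Oliehoek et al., 2021) record the times of boundedly many irreversible events. These problems lie in regimes I and II. The counter form shows how far such constructions extend: they may include counts of events that recur without limit, but every polynomial-size influence has a closed form in finitely many counters.

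**Observation.** The regime is not a property of the dependency graph. The examples for regimes II and III can be written on the same graph, with different probability tables.

## 9. Related Work

### 9.1 Influence and Predictive Statistics

Oliehoek et al. (2021) prove sufficiency of influence and compare model sizes on examples. Congeduti et al. (2021) bound the value lost by approximate influences. Golowich et al. (2022) and Kutay et al. (2026) study approximate control with limited memory. Our question concerns exact representations.

The classes of Definition 3 are the predictive states of Littman et al. (2001), or the causal states of an input-output process (Barnett & Crutchfield, 2015). Deciding whether there are finitely many is a determinization problem for weighted automata, solved by Bell and Smertnig (2021, 2023). The test for regime I and the linear hull are theirs. The new part of Theorem 1 is the classification of the infinite case.

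### 9.2 Growth of Matrix Semigroups

A finitely generated matrix group has polynomial or exponential growth (Tits, 1972). Okniński found that this fails for semigroups. Our example for regime III is a probabilistic version of his example, whose growth was studied by Nathanson (1999) and Lavrik-Männlin (2001).

Okniński (1996) gave necessary conditions for polynomial growth, and showed them sufficient under an additional restriction on unipotent parts. Okniński and Salwa (1995) related free subsemigroups, identities and virtual nilpotence. Cedó and Okniński (2007) conjectured that a finitely generated linear semigroup without a free subsemigroup on two generators has subexponential growth, and proved this in dimension at most four. We know of no earlier proof in all dimensions, or of an earlier gap theorem above polynomial growth.

Adjoining a diagonal entry $1$ to every generator turns growth up to scalars into ordinary growth. Matrices over a number field can be represented by larger rational matrices. Theorem 2 and the identity test therefore give the following.

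**Corollary 2.** *A finitely generated semigroup of matrices over a number field has polynomially bounded growth or growth at least $\exp(t^c)$ for some $c>0$. Its growth is exponential if and only if it contains a free subsemigroup on two generators. Both alternatives are decidable.*

The window estimate in Appendix A follows the determinant method used by Shparlinski to count prime divisors of recurrences (see Everest et al., 2003).

## 10. Conclusion, Discussion and Future Work

Whether an influence has a lossless representation of size polynomial in the horizon is a decidable property. When it does, finitely many counters describe it. When it does not, every lossless statistic needs a number of bits that is a power of the horizon.

The lower bounds concern deterministic statistics that reproduce the local dynamics exactly. A particular reward function, or a tolerance for error, may allow much less memory. The results describe growth with the horizon for a fixed model, and the decision procedure is not efficient in the size of that model.

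Two questions remain open. The first is the complexity of deciding the regime. The second concerns the exponent $c$, which in our proof depends on the model. The alarm example shows that no universal exponent can exceed $1/2$. We do not know whether every influence outside regimes I and II needs $t^{1/2-o(1)}$ bits.

## Appendix A. Proofs for Exponential Polynomials

### A.1 Proof of Lemma 1

We first show that every prime $\pi\in R$ has a direction $i$ in which its shifts $\tau_i^j\pi$, $j\in\mathbb Z$, are pairwise non-associate. Otherwise there is $s\ge1$ such that each $\tau_i^s\pi$ is a unit times $\pi$. Shifts preserve the finite set of bases, so these units are scalars.

On the summand $\overline{\mathbb Q}[k]\lambda^k$, the only eigenvalue of $\tau_i^s$ is $\lambda_i^s$. By torsion-freeness, $\pi$ therefore has a single base. Its polynomial coefficient is periodic in every variable, and hence constant. So $\pi$ is a unit, a contradiction.

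(a) If $\rho$ is not geometric, it has nonzero order at some prime $\pi$. Take the direction $i$ above, and record the orders of $\rho$ at the shifts of $\pi$ as a nonzero Laurent polynomial in a variable $T$. Forming the product in the lemma multiplies this Laurent polynomial by $(1-T)^d$. The result is nonzero, so the product is not $1$.

(b) Suppose $\rho$ has a pole at $\pi$, and take the same direction. Let $j$ be largest such that $\rho$ has a pole at $\tau_i^j\pi$. Exactly one term of $(\tau_i-1)^d\rho$ has a pole at $\tau_i^{j+d}\pi$, a contradiction. So $\rho\in R$. Since $\tau_i-1$ preserves each summand and is injective on those with $\lambda_i\ne1$, the only possible base of $\rho$ is $(1,\dots,1)$. ∎

### A.2 Proof of Lemma 2

Work in a number field $K$ containing all bases and coefficients. Normalize its absolute values so that $\operatorname{ht}(\alpha)=\sum_v\log^+|\alpha|_v$ is the Weil height. Then
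$$|\alpha_1+\dots+\alpha_d|_v\le d^{\epsilon_v}\max_i|\alpha_i|_v,$$
where $\epsilon_v=0$ at finite places and $\sum_v\epsilon_v=1$. Implied constants depend on the exponential polynomials involved. By F5, a nonzero quotient of elements of $R$ is defined and nonzero at all large integers $j$. Its value there has height $O(j)$.

For $0\ne g\in R$, let $\mu_v(g)$ be the largest $|\lambda|_v$ among its bases. This is invariant under $\tau$. It is also multiplicative, because the product of the leading parts is nonzero. Call $f/g$ *balanced* if $\mu_v(f)=\mu_v(g)$ for all $v$.

**Step 1: few values in a window are small.** Let the shifts of $g\ne0$ span a space $V$ of dimension $d$, and put $Z=Z(d)$. We claim that for every $W\ge1$ there are $s_v\ge0$, with $\sum_vs_v=O(W^{d+1})$, such that for every $j\ge0$ and every $v$,
$$|g(j+i)|_v\ge e^{-s_v}\mu_v(g)^j\quad\text{for all but at most }Z\text{ indices }0\le i<W.\tag{4}$$

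Any $Z+1$ shifts of $g$ span $V$. Otherwise a nonzero functional on $V$, applied to $\tau^ig$, would give a recurrence violating F5. Also, $V$ contains the function $\lambda^j$ for each base $\lambda$ of $g$, as one sees by applying a suitable polynomial in $\tau$.

For each basis of $V$ among $g,\tau g,\dots,\tau^{W-1}g$, expand all these functions $\lambda^j$ in that basis. This produces $O(W^d)$ coefficients, each of height $O(W)$ by Cramer's rule. Let $s_v$ be $\epsilon_v\log d$ plus the largest $\log^+|\cdot|_v$ of a coefficient. Then $\sum_vs_v=O(W^{d+1})$.

If $Z+1$ indices violated (4), their shifts would contain a basis. Evaluating the expansions at $j$ would give $|\lambda|_v^j<\mu_v(g)^j$ for every base, which is impossible.

**Step 2: heights grow linearly.** Let $\psi=f/g\notin K(j)$. We claim that there is $l$ with
$$\sum_{i=0}^l\operatorname{ht}(\psi(j+i))=\Omega(j).\tag{5}$$

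The field $F=K(j,\psi,\tau\psi,\dots)$ is mapped into itself by $\tau$. The equation $f-\psi g=0$ is a nontrivial $F$-linear relation among functions $\lambda^j$. Choose a shortest such relation $\sum c_\lambda\lambda^j=0$, normalized so that $c_{\lambda_0}=1$.

Apply $\tau$ and subtract $\lambda_0$ times the relation. By minimality, $\lambda\,\tau c_\lambda=\lambda_0c_\lambda$ for each other base $\lambda$ in the relation. Thus $c_\lambda(\lambda/\lambda_0)^j$ is shift-invariant, and is constant by Lemma 1(a).

Consequently $(\lambda/\lambda_0)^j$ is a fixed rational function of $j,\psi(j),\dots,\psi(j+l)$ for some $l$ and all large $j$. Its height is therefore $O\big(\log j+\sum_i\operatorname{ht}\psi(j+i)\big)$. Since $\lambda/\lambda_0$ is not a root of unity, that height is a positive multiple of $j$. This proves (5).

**Step 3: the joint height is superlinear.** Suppose also that $\psi=f/g$ is balanced. With $d$ as in Step 1, put $W=\lfloor J^{1/(d+2)}\rfloor$ and
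$$\mathfrak h(\psi)=\sum_v\max_{0\le i<W}\log^+|\psi(J+i)|_v.$$
Termwise estimation gives $|f(J+i)|_v\le e^{b_v}\mu_v(f)^J$ for $i<W$, where $b_v\ge0$ and $\sum_vb_v=O(W+\log J)$. By (4) and balance, at each place all but $Z$ indices satisfy $\log^+|\psi(J+i)|_v\le s_v+b_v$. Summing over places and indices,
$$\sum_{i<W}\operatorname{ht}(\psi(J+i))\le Z\,\mathfrak h(\psi)+O(W^{d+2}+W\log J).$$
The left side is $\Omega(WJ)$ by (5). Hence
$$\mathfrak h(\psi)=\Omega(WJ).\tag{6}$$

**Step 4: the cases.** Let $\mathcal J\subseteq[J,2J]$ be a largest set with distinct subset sums, or distinct subset products, according to the claim being proved. By maximality, every $\rho(j)$ with $j\in[J,2J]$ is a sum, or product, of the $\rho(i)$ for $i\in\mathcal J$, with coefficients or exponents in $\{-1,0,1\}$.

*(i) Rational functions.* For sums, suppose $\rho=r(j)$ is a rational function with a pole $\alpha$. For products, suppose $\rho=\lambda^jr(j)$, where the rational function $r$ has a zero or pole $\alpha$. Enlarge $K$ to contain the zeros and poles of $r$.

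For all but finitely many prime ideals $\mathfrak p$ of prime norm at most $J$, some $j\in[J,2J]$ is congruent to $\alpha$, and to no other zero or pole, modulo $\mathfrak p$. Then $\rho(j)$ has nonzero order at $\mathfrak p$, and negative order if $\alpha$ is a pole. So some $r(i)$ with $i\in\mathcal J$ has nonzero order there.

By the prime ideal theorem there are $\Omega(J/\log J)$ such primes. Each $r(i)$ has height $O(\log J)$, and so involves $O(\log J)$ of them. Hence $|\mathcal J|=\Omega(J/\log^2J)$.

*(ii) Sums, with $\rho=f/g$ unbalanced.* Choose $v$ with $\kappa=\log(\mu_v(f)/\mu_v(g))\ne0$. Apply (4) to both $f$ and $g$, with a sufficiently large constant window. Every such window contains an index with
$$\log|\rho(j)|_v=\kappa j+O(\log j).$$
Choose $\Omega(\sqrt J)$ such indices in $[J,2J]$, at least $\sqrt J$ apart. The absolute values of $\rho$ at these indices differ by factors $\exp(\Omega(\sqrt J))$, so no nontrivial signed sum vanishes. Thus $|\mathcal J|=\Omega(\sqrt J)$.

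*(iii) Sums, with $\rho\notin K(j)$ balanced.* Maximality gives
$$\mathfrak h(\rho)\le\log(|\mathcal J|+1)+\sum_{i\in\mathcal J}\operatorname{ht}(\rho(i))=O(|\mathcal J|J).$$
By (6), $|\mathcal J|=\Omega(W)$.

*(iv) Products, with $\rho$ not of the form $\lambda^jr(j)$.* Then $\rho$ has nonzero order at a prime of $R$ that is not associate to a polynomial in $j$. As in the proof of Lemma 1(a), $\psi=\tau\rho/\rho$ has nonzero order at a shift of that prime. So $\psi\notin K(j)$. It is balanced, because $\mu_v$ is multiplicative and shift-invariant. Maximality and the product formula give
$$\mathfrak h(\psi)\le2\sum_{i\in\mathcal J}\sum_v\big|\log|\rho(i)|_v\big|=4\sum_{i\in\mathcal J}\operatorname{ht}(\rho(i))=O(|\mathcal J|J).$$
By (6), $|\mathcal J|=\Omega(W)$.

These cases are exhaustive, and each gives $|\mathcal J|\ge J^c$ for some $c>0$ and all large $J$. ∎
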